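\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem*{assumption}{Assumption}

\begin{document}

\title{Guessing under all masks at once\\ in categorical time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a single sample of length $n$ from a categorical time series must serve every guessing task. The observed sites and the sites to be guessed may be selected after looking at the sample, and they may be more numerous, or further apart, than the sample is long. How close can one come to the best guess in all these tasks at once?

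We answer this question for processes whose variations are bounded by a summable sequence $(v_j)$. An explicit rule has simultaneous excess risk at most of order
\[
\min_{m\ge\log n}\Big(v_m+\sqrt{(\log m)/n}\,\Big),
\]
whatever the alphabet. On an infinite alphabet this is the exact minimax order as soon as $v_1>0$. It equals $\sqrt{(\log n)/n}$ for polynomial memory and $\sqrt{(\log\log n)/n}$ for Markov chains of any order $k\ge2$. In contrast, the probabilities that determine the best guesses cannot all be estimated uniformly, at any rate.
\end{abstract}

\section{Introduction}

To guess in a time series is to propose values on a set of sites $G$ after seeing the values on a set $D$. We call the pair $(D,G)$ a \emph{mask}. Chazottes, Gallo and Takahashi \cite{CGT25} proved that, under summable variations, a nearly optimal guess can be learned at a rate that does not depend on the alphabet. Their mask is fixed in advance. For precision $\varepsilon$ and no margin, their sample size is of order
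\begin{equation}\label{eq:old}
(|D|+|G|)^2\,\varepsilon^{-2}\log(1/\varepsilon)+\mathrm{diam}(D\cup G).
\end{equation}
A trained model, however, is seldom used with just one mask. The informative lags are usually selected from the training data. A masked language model is trained once and then queried under many masks, possibly longer than any seen in training. We ask whether one sample can answer all these queries, and at what price.

The closest results that we know of do not cover this question. The uniform deviation inequalities of \cite{KW,CGT23,CGT25} control all patterns on one set of sites. Estimators of the whole process in the $\bar d$-distance \cite{OW,CT} concern finite alphabets, and rates for learning or predicting a Markov chain \cite{WK,HJW} depend on the number of states. Sheriff \cite{Sh} studies the learning of conditional laws under arbitrary masks, but in logarithmic loss and over a finite vocabulary.

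A union bound over masks does not settle the matter either. There are infinitely many masks, and most of them do not fit in the sample. Moreover, if one symbol has frequency $1-\rho$, then masks with $1/\rho$ sites are relevant, and $\rho$ may be arbitrarily small.

We show that the size and the diameter of the mask can both be removed from \eqref{eq:old}, with a guarantee that holds for all masks simultaneously. We also determine the optimal rate as a function of the memory. The upper bound rests on two facts. First, the frequency of a non-constant pattern on $K$ sites has variance $\mathcal O(1/(Kn))$, and the factor $1/K$ pays for the choice of the sites. Second, a constant pattern is hard to estimate only if one symbol is very frequent, and in that case the pattern made of this symbol is the most likely one on every set of sites.

Several of our tools are classical. We use the coupling of \cite{BFG} together with martingale differences, as in \cite{CCKR,CGT23}. The estimator combines medians of means (see \cite{LM}) with products over blocks, in the spirit of \cite{OW,Ku}. The lower bounds use Fano's inequality \cite{Yu} and a birthday argument familiar from testing on large alphabets.

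The problem and the rule are described in Section \ref{sec:problem}, and the results in Section \ref{sec:results}. Section \ref{sec:examples} contains examples and Section \ref{sec:proofs} the proofs. The estimates on cylinders are gathered in two appendices.

\section{The simultaneous guessing problem}\label{sec:problem}

\paragraph{Notation.}
The alphabet $\A$ is countable, with $|\A|\ge2$. All intervals are intervals of $\Z$. Let $(X_t)_{t\in\Z}$ be a stationary process with law $\P$, and let $\F_t=\sigma(X_s:s\le t)$. A \emph{cylinder} is an event $C=\{X_S=\sigma\}$, with $S\subset\Z$ finite and $\sigma\in\A^S$. It is \emph{constant} if $\sigma$ uses a single symbol. We write $\var$ for the variance.

\paragraph{The risk.}
A mask is a pair of disjoint finite sets $D,G\subset\Z$ with $G\neq\emptyset$. Put $[a,b]=\{X_G=a,\,X_D=b\}$. A \emph{rule} $\psi$ uses the sample $X_1^n$ to produce a guess $\psi_{D,G}(b)\in\A^G$ for each mask and each $b\in\A^D$. The loss of a guess $a$ is
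\[
L_{D,G}(a,b)=\max_{a'\in\A^G}\P([a',b])-\P([a,b]),
\]
and the \emph{simultaneous risk} of the rule is
\[
R^*(\psi;\P)=\E\Big[\,\sup_{D,G}\ \sup_{b\in\A^D}L_{D,G}\big(\psi_{D,G}(b),b\big)\Big].
\]
The risk of \cite{CGT25} is $\sup_b\E[L_{D,G}(\psi_{D,G}(b),b)]$. Thus $R^*$ bounds it for every mask. It also bounds the expected loss when $D$, $G$ and $b$ are arbitrary functions of the sample.

\paragraph{The estimator.}
The rule has two parameters, an integer $m\ge2$ and a threshold $\rho_0\in(0,1/4]$. Set
\[
g=m^3,\qquad \lambda=\lceil\log g\rceil,\qquad \ell=\big\lfloor\sqrt{n/(15\lambda)}\,\big\rfloor .
\]
If $\ell=0$, all outputs are arbitrary. A set of sites, or a cylinder on it, is \emph{short} if the set lies in an interval of $\ell$ sites and its consecutive elements are at most $g$ apart.

Let $C=\{X_S=\sigma\}$ be short, translated so that $\min S=1$. With $K=|S|$, $B=4K\lambda+1$ and $N=\lfloor n/(3B)\rfloor$, define
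\begin{equation}\label{eq:mom}
\hat q(C)=\operatorname*{median}_{0\le i<B}\ \frac1N\sum_{t=3iN}^{3iN+N-1}\1\{X_{S+t}=\sigma\}.
\end{equation}
Since $K\le\ell$, we have $N\ge\ell$. Hence the $i$th average only uses the block $[3iN+1,3iN+2N]\subset[1,n]$.

Now let $C$ be any cylinder, on a set $S$. For $\phi\in[0,\ell-1]$, divide $\Z$ into the \emph{cells} $\phi+i\ell+[1,\ell]$, $i\in\Z$. Cut $S$ between two consecutive elements whenever they lie in different cells or are more than $g$ apart. This splits $C$ into short cylinders $C_1^\phi,C_2^\phi,\dots$, listed from left to right. Put
\[
\widehat\P(C)=\frac1\ell\sum_{\phi=0}^{\ell-1}\ \prod_i\hat q(C_i^\phi).
\]

\begin{defn}\label{def:rule}
Let $\hat o$ maximize $a\mapsto\hat q(X_1=a)$. If $\hat q(X_1=\hat o)\ge1-\rho_0/2$ and $b$ contains no symbol other than $\hat o$, let $\hat\psi_{D,G}(b)=(\hat o,\dots,\hat o)$. Otherwise, let $\hat\psi_{D,G}(b)$ maximize $a\mapsto\widehat\P([a,b])$.
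\end{defn}

Both maxima exist, because the estimate of a pattern vanishes unless all its symbols occur in the sample. Ties are broken in a fixed order.

\section{Assumption and main results}\label{sec:results}

Let $p(a|x)$ be a version of the conditional probability of the next symbol given the past $x$. Its variations are
\[
\Var_j(p)=\sup\big\{\|p(\cdot|x)-p(\cdot|x')\|_{\mathrm{TV}}:\ x,x'\text{ have the same last $j$ symbols}\big\}.
\]

\begin{assumption}
We have $\Var_j(p)\le v_j$ for all $j\ge0$, where $v=(v_j)$ is a non-increasing sequence in $[0,1)$ such that $\Gamma:=\prod_{j\ge0}(1-v_j)>0$.
\end{assumption}

Let $\cP(v)$ be the set of stationary laws with this property. A process satisfies Assumption A of \cite{CGT25} exactly when it belongs to some $\cP(v)$. No positivity of $p$ is required.

The first result justifies the first clause of Definition \ref{def:rule}.

\begin{prop}\label{prop:mode}
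There is $\rho_0\in(0,1/4]$, depending only on $v$, with the following property. If $\P\in\cP(v)$ and $\P(X_0=o)\ge1-\rho_0$ for some $o\in\A$, then for every finite $S$ and every $\sigma\in\A^S$,
\[
\P(X_S=\sigma)\le\P\big(X_S=(o,\dots,o)\big).
\]
\end{prop}

For $n\ge3$ define
\begin{equation}\label{eq:rate}
r_n=r_n(v)=\min_{m\in\mathbb N,\ m\ge\log n}\bigg(v_m+\sqrt{\frac{\log m}{n}}\,\bigg).
\end{equation}
From now on, the rule uses a minimizer $m$ in \eqref{eq:rate} and the threshold of Proposition \ref{prop:mode}.

\begin{thm}\label{thm:upper}
There is $c_1$, depending only on $v$, such that for every alphabet and every $n\ge3$,
\[
\sup_{\P\in\cP(v)}R^*(\hat\psi;\P)\le c_1\,r_n .
\]
\end{thm}

\begin{coro}\label{coro}
For every $v$ as above, $r_n=\mathcal O(\sqrt{(\log n)/n}\,)$. Hence $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ observations give precision $\varepsilon$ under all masks at once. Moreover, with each condition imposed for all large $j$,
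\[
\sqrt n\;r_n\asymp
\begin{cases}
\sqrt{\log n}&\text{if } v_j\ge j^{-a}\text{ for some }a>1,\\
(\log n)^{1/(2a)}&\text{if } v_j=\exp(-(\log j)^a)\text{ for some }a>1,\\
\sqrt{\log\log n}&\text{if } v_j\le\exp(-j^a)\text{ for some }a>0 .
\end{cases}
\]
\end{coro}

For one fixed mask the rate $n^{-1/2}$ is available (see the second moment bound in \cite[Appendix A]{CGT25}). The next theorem shows that the extra factors above are exactly the cost of handling all masks.

\begin{thm}\label{thm:lower}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\A$ is infinite and $v_1>0$;
\item[(b)] $\A$ is arbitrary and $v_j\ge\e^{-\kappa j}$ for some $\kappa>0$ and all $j\ge1$.
\end{itemize}
Then there are $c_2>0$ and $n_0$, depending only on $v$, such that for $n\ge n_0$,
\[
\inf_\psi\ \sup_{\P\in\cP(v)}R^*(\psi;\P)\ge c_2\,r_n .
\]
\end{thm}

The proof only uses masks with $|D|=|G|=1$. So arbitrary masks cost no more than a constant factor over guessing one symbol from another at all lags.

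For a fixed mask, the risk is bounded in \cite{CGT25} by estimating all the numbers $\P([a,b])$. With all masks allowed, guessing becomes strictly easier than this estimation problem, and constant patterns account for the whole difference.

\begin{thm}\label{thm:est}
There is $c_3$, depending only on $v$, such that for $n\ge3$,
\[
\sup_{\P\in\cP(v)}\E\Big[\sup_{C\text{ non-constant}}|\widehat\P(C)-\P(C)|\Big]\le c_3\,r_n .
\]
On the other hand, for every $n$ and every estimator $\widehat Q$ based on $X_1^n$,
\[
\sup_{\P\in\cP(v)}\E\Big[\sup_{C\text{ constant}}|\widehat Q(C)-\P(C)|\Big]\ge\frac12 .
\]
\end{thm}

Our constants depend on the sequence $v$, and not just on $\Gamma$. We do not claim that $r_n$ is optimal outside cases (a) and (b), for instance for one-step Markov chains.

\section{Examples}\label{sec:examples}

\paragraph{Markov chains.}
Let $k\ge2$ and $d\in(0,1)$. The chains of order $k$ with $\Var_0(p)\le d$ form the class $\cP(v)$ with $v_j=d\,\1\{j<k\}$. On an infinite alphabet, their minimax simultaneous risk is of order $\sqrt{(\log\log n)/n}$. The parametric rate fails because symbols that never repeat in the sample can carry a hidden state.

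\paragraph{Count series with rare events.}
Let $p(\cdot|x)$ be the Poisson law with mean $\mu\exp(\sum_{j\ge1}\xi_j\min\{x_{-j},M\})$, where $0<\mu\le1$, $\xi_j\le0$ and $\sum_jj|\xi_j|<\infty$. We may take $v_j=\min\{1-\e^{-1},M\sum_{i>j}|\xi_i|\}$, which does not involve $\mu$. Theorem \ref{thm:upper} is therefore uniform as $\mu\to0$, when longer and longer masks become relevant.

\paragraph{Hidden Markov chains and Gibbs measures.}
Functions of a finite Markov chain with positive transitions have exponentially decaying variations, and the long-range Ising model with exponent larger than $3$ has summable variations \cite[Section 4]{CGT25}. The simultaneous risk is $\mathcal O(\sqrt{(\log\log n)/n}\,)$ in the first case and $\mathcal O(\sqrt{(\log n)/n}\,)$ in the second.

\section{Proofs}\label{sec:proofs}

The constants in $\lesssim$, and those written $c$, are positive and depend only on $v$. Put $\tau=1/\Gamma$. Given $\P\in\cP(v)$, fix a most likely symbol $o$ and let $\rho=\P(X_0\neq o)$. The upper bounds are trivial when $\rho=0$, so we assume $\rho>0$. A cylinder is \emph{marked at} $y$ if it prescribes a symbol other than $o$ at the site $y$. It is \emph{marked} if this happens at some site.

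Let $\P^x$ be the law of $(X_t)_{t\ge1}$ generated by $p$ from a past $x$ ending at time $0$. Appendix \ref{app:coupling} provides numbers $u_j\ge0$, depending only on $v$, with $u_0=1$ and $\sum_{j\ge0}u_j=\tau$, such that
\begin{equation}\label{eq:mix}
|\P^x(E)-\P^{x'}(E)|\le\min\Big\{1-\Gamma,\ \sum_{s\in S}u_s\Big\}
\end{equation}
whenever $E$ depends only on the sites of $S\subset[1,\infty)$. By averaging, $\P^{x'}$ may be replaced by $\P$.

\subsection{Proof of Proposition \ref{prop:mode}}

Let $\Lambda=6\tau$. Choose $h\ge1$ such that both $\sum_{j\ge h}v_j$ and $\sum_{j\ge h}u_j$ are at most $1/(4\tau\Lambda)$, and set $\rho_0=1/(4\tau\Lambda h)$. If $\rho\le\rho_0$, then \eqref{eq:mix} gives, for every past $x$,
\begin{align}
\P^x(X_1=\dots=X_{2h}=o)&\ge\Gamma-2h\rho\ge1/(2\tau),\label{eq:run}\\
\P^x(X_t\ne o\text{ for some }t\in(h,2h])&\le1/\Lambda,\label{eq:norun}\\
\P^x(X_h\ne o)&\le1/(2\tau\Lambda).\label{eq:one}
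\end{align}
Fix $S$. Let $\varphi_s(x)$ be the probability that $X=o$ on $S\cap(s,\infty)$, given the past $x$ up to time $s$. Write $f_s=\inf\varphi_s$ and $F_s=\sup\varphi_s$. We claim that
\begin{equation}\label{eq:distortion}
F_s\le\Lambda f_s\qquad\text{for all }s\in\Z .
\end{equation}

This is clear for $s\ge\max S$. Assume that it holds at all times larger than $s$, and put $r=s+2h$. Take two pasts $x,x'$ up to time $r$ with the same last $h$ symbols, and continue them by the one-step maximal coupling. If the continuations agree on $(r,t)$, they disagree at $t$ with conditional probability at most $v_{h+t-r-1}$. Let $q_t$ be the probability, given $x$, that $X=o$ on $S\cap(r,t)$. Splitting according to the first disagreement,
\[
\varphi_r(x')\le\varphi_r(x)+\sum_{t>r}q_t\,v_{h+t-r-1}\,F_t .
\]
By \eqref{eq:run} and the induction hypothesis, $\varphi_r(x)\ge q_tf_t/(2\tau)\ge q_tF_t/(2\tau\Lambda)$. It follows that $\varphi_r(x')\le2\varphi_r(x)$.

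Let $\Phi$ be the infimum of $\varphi_r$ over the pasts that end with $h$ copies of $o$. Then $\varphi_r\le2\Phi$ on these pasts, and $F_r\le\Lambda f_r\le\Lambda\Phi$. So \eqref{eq:norun} gives $F_s\le2\Phi+F_r/\Lambda\le3\Phi$, while \eqref{eq:run} gives $f_s\ge\Phi/(2\tau)$. This proves \eqref{eq:distortion}.

Now let $t$ be the last site at which $\sigma$ differs from $o$. Define $\sigma'$ by replacing with $o$ all the symbols of $\sigma$ at sites larger than $t-h$. Let $E$ be the event that $X$ agrees with $\sigma$ on $S\cap(-\infty,t-h]$. By \eqref{eq:one}, \eqref{eq:distortion} and \eqref{eq:run},
\[
\P(X_S=\sigma)\le\P(E)\,\frac{F_t}{2\tau\Lambda}\le\P(E)\,\frac{f_t}{2\tau}\le\P(X_S=\sigma').
\]
The pattern $\sigma'$ has fewer symbols different from $o$ than $\sigma$ has, so we conclude by iterating.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Since $jv_j\le\sum_iv_i$, the choice $\lceil\sqrt n\,\rceil$ in \eqref{eq:rate} shows that
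\begin{equation}\label{eq:rlog}
r_n\lesssim\sqrt{(\log n)/n}.
\end{equation}
Hence $\lambda\lesssim\log n$ and $\ell\to\infty$. All losses and errors are at most $1$, so we may assume that $n$ is large in terms of $v$. With $\varepsilon=\sqrt{\lambda/n}$ we have $1/\ell\lesssim\varepsilon\lesssim r_n$.

\paragraph{Step 1: short cylinders.}
For a cylinder $C$ on $K\ge1$ sites, put
\begin{equation}\label{eq:nu}
\nu(C)=1\ \text{ if $C$ is marked},\qquad \nu(C)=\frac K{1+\rho K}\ \text{ otherwise}.
\end{equation}
In both cases $1/2\le\nu(C)\le2K/(1+\rho K)$. We show that
\begin{equation}\label{eq:eta}
\eta:=\sup_{C\text{ short}}\frac{|\hat q(C)-\P(C)|}{\nu(C)}\qquad\text{satisfies}\qquad\E\eta\lesssim\varepsilon .
\end{equation}

Fix a short set $S$ with $K$ elements and $\min S=1$, and a number $z>0$. Call the $i$th block \emph{bad} for a cylinder $C$ on $S$ if the $i$th average in \eqref{eq:mom} differs from $\P(C)$ by more than $z\varepsilon\nu(C)$. The probability $\beta_C$ of this event does not depend on $i$. As $N\ge1/(30K\varepsilon^2)$, Lemma \ref{lem:var} and Chebyshev's inequality give
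\[
\beta_C\lesssim z^{-2},\qquad\sum_{C\text{ on }S}\beta_C\lesssim K^3z^{-2}.
\]
Consecutive blocks are separated by $N\ge\ell$ sites. By \eqref{eq:mix}, a block is bad with conditional probability at most $\beta_C+\sum_{j>\ell}u_j$, given the earlier blocks. This is at most $1/16$ when $n$ is large and $z\ge z_0(v)$.

If $|\hat q(C)-\P(C)|>z\varepsilon\nu(C)$, then some $2K\lambda+1$ blocks are all bad. We use $\beta_C$ for the first of them and $1/16$ for the others. The probability is therefore at most
\[
2^B\,\beta_C\,16^{-2K\lambda}=2\,\beta_C\,16^{-K\lambda}.
\]
Keeping the factor $\beta_C$ allows us to sum over patterns on any alphabet. For each $K$ there are at most $g^{K-1}\le\e^{K\lambda}$ sets $S$. Thus, for $z\ge z_0$,
\[
\P(\eta>z\varepsilon)\lesssim z^{-2}\sum_{K\ge1}K^3(\e/16)^{K\lambda}\lesssim z^{-2}.
\]
Integrating in $z$ proves \eqref{eq:eta}.

\paragraph{Step 2: the cost of cutting.}
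Let $C$ be a cylinder on any set $S$ with $K$ elements, and fix $\phi$. Write $C_i=C_i^\phi$, let $S_i$ be its set of sites, and put $K_i=|S_i|$ and $C_{<i}=\bigcap_{j<i}C_j$. For $i\ge2$, let $t_i$ be the larger of $\max S_{i-1}$ and the last site before the cell containing $S_i$. Telescoping and conditioning on $\F_{t_i}$, we get
\begin{align*}
\Big|\P(C)-\prod_i\P(C_i)\Big|
&\le\sum_{i\ge2}\big|\P(C_{<i}\cap C_i)-\P(C_{<i})\P(C_i)\big|\prod_{j>i}\P(C_j)\\
&\le\sum_{i\ge2}\pi_i\,\Delta(C_i-t_i).
\end{align*}
Here $\pi_i=\P(C_{<i})\prod_{j>i}\P(C_j)$, the cylinder $C_i-t_i$ is the translate of $C_i$, and $\Delta(E)=\sup_x|\P^x(E)-\P(E)|$.

Lemma \ref{lem:osc} bounds $\Delta$ in terms of a sequence $(w_j)$. Put $\omega_s=w_{s-t_i}$ for $s\in S_i$ with $i\ge2$, and $\omega_s=0$ for $s\in S_1$. Either $s-t_i>g$, or $s-t_i$ is the position of $s$ in its cell. This position runs through $[1,\ell]$ as $\phi$ varies. By \eqref{eq:w}, each $s\in S$ therefore satisfies
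\begin{equation}\label{eq:omega}
\frac1\ell\sum_\phi\omega_s\le\frac{\tau^2}{\ell}+\sup_{j>g}w_j\lesssim r_n+\e^{-cm^2}\lesssim r_n,
\end{equation}
where the last step uses $m\ge\log n$.

Lemma \ref{lem:cyl}(i) gives $\pi_i\lesssim(1+\rho(K-K_i))^{-1}$. If $C$ is marked at a site $y\notin S_i$, we gain an extra factor $\rho$ by applying Lemma \ref{lem:cyl}(iv) to the factor of $\pi_i$ that involves $y$. Since $(1+\rho K_i)(1+\rho(K-K_i))\ge1+\rho K$, Lemma \ref{lem:osc} yields
\[
\Big|\P(C)-\prod_i\P(C_i)\Big|\lesssim
\begin{cases}
(1+\rho K)^{-1}\sum_{s\in S}\omega_s&\text{always},\\[2pt]
\omega_y+\rho\,(1+\rho K)^{-1}\sum_{s\in S}\omega_s&\text{if $C$ is marked at $y$}.
\end{cases}
\]
By \eqref{eq:omega}, the averages of these bounds over $\phi$ are $\lesssim r_n/\rho$ and $\lesssim r_n$, respectively.

\paragraph{Step 3: the error in the product.}
Put $h_i=\rho K_i/(1+\rho K_i)\le1$, $H=\sum_ih_i$ and $M_i=\max\{\P(C_i),\hat q(C_i)\}$. By the definition of $\eta$ and Lemma \ref{lem:cyl}(i),
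\[
|\hat q(C_i)-\P(C_i)|\le2\eta h_i/\rho,\qquad \P(C_i)\le1-h_i/(2\tau).
\]
Suppose that $\eta\le\rho/(8\tau)$. Then $M_i\le\e^{-h_i/(4\tau)}$, and
\[
\Big|\prod_i\hat q(C_i)-\prod_i\P(C_i)\Big|\le\sum_i|\hat q(C_i)-\P(C_i)|\prod_{j\ne i}M_j\le\frac{2\eta}\rho H\e^{-(H-1)/(4\tau)}\lesssim\frac\eta\rho .
\]
If some $C_i$ is marked, its error is at most $\eta$, and $M_i\le\rho+\eta\le2\rho$. The sum is then at most $\eta+4\eta H\e^{-(H-2)/(4\tau)}\lesssim\eta$.

Both conclusions remain true when $\eta>\rho/(8\tau)$. The first is then trivial, and in the marked case both products lie between $0$ and $\rho+\eta\lesssim\eta$. Together with Step 2, this gives, for all cylinders at once,
\begin{equation}\label{eq:all}
|\widehat\P(C)-\P(C)|\lesssim
\begin{cases}
(\eta+r_n)/\rho&\text{always},\\
\eta+r_n&\text{if $C$ is marked}.
\end{cases}
\end{equation}

\paragraph{Step 4: the guess.}
By \eqref{eq:eta}, it suffices to show that every loss is $\lesssim\eta+r_n$. We may assume $\eta\le\rho_0/4$. Note that $|\hat q(X_1=a)-\P(X_1=a)|\le\eta$ for all $a\in\A$.

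If the first clause of Definition \ref{def:rule} applies, then $\P(X_1=\hat o)\ge1-\rho_0$, and the loss is zero by Proposition \ref{prop:mode}. Otherwise the loss is at most
\[
2\sup_{a\in\A^G}\big|\widehat\P([a,b])-\P([a,b])\big|.
\]
If $\rho\ge\rho_0/4$, the first line of \eqref{eq:all} applies. If $\rho<\rho_0/4$, then $\hat o=o$ and $\hat q(X_1=o)\ge1-\rho_0/2$. As the first clause does not apply, $b$ contains a symbol other than $o$. All the cylinders $[a,b]$ are then marked, and the second line of \eqref{eq:all} applies.\qed

\subsection{Proof of Corollary \ref{coro}}

The general bound is \eqref{eq:rlog}. For the upper bounds in the second and third cases, take $m=\lceil\exp((\log n)^{1/a})\rceil$ and $m=\lceil(\log n)^{1+1/a}\rceil$. In both cases $v_m\le1/n$ for large $n$. Conversely, by \eqref{eq:rlog}, a minimizer satisfies $v_m\le n^{-1/4}$ for large $n$. This forces $\log m\gtrsim\log n$ in the first case and $\log m\gtrsim(\log n)^{1/a}$ in the second. In the third case we use $m\ge\log n$.\qed

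\subsection{Proof of Theorem \ref{thm:lower}}

Name two symbols $-1$ and $+1$. We construct laws in $\cP(v)$, indexed by a lag $j$ in a finite set $J$, with the following property for some $\theta>0$.
\begin{quote}
$(*)$ For $i\in J$, take $D=\{0\}$, $G=\{i\}$ and $b=-1$. The best guess is $-1$ if $i=j$ and $+1$ if $i\ne j$. Any other guess has loss at least $c\theta$.
\end{quote}
The guesses of a rule reveal $j$ whenever all its losses are smaller than $c\theta$. So if no test finds a uniformly chosen $j$ with probability above $3/4$, the minimax risk is at least $c\theta/4$.

We use Fano's inequality in the following form. If the laws $Q_j$ satisfy $\mathrm{KL}(Q_j\|Q)\le I$ for a common $Q$, then every test finds $j$ with probability at most $(I+\log2)/\log|J|$. We also use that a random sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign.

\paragraph{A visible lag.}
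Let $m\le n$ be large, and put
\[
J=\{j\in\Z:m/2<j\le m\},\qquad\theta=\min\Big\{\frac{v_{m-1}}3,\ \frac1{10}\sqrt{\frac{\log m}n}\Big\}.
\]
For $a=\pm1$ let $p_j(a|x)=\frac12(1+a\theta+3a\theta x_{-j})$, where any other symbol in $x$ is read as $0$. The variations of $p_j$ are $3\theta$ below order $j$ and vanish afterwards, so they are bounded by $v$.

The stationary process consists of $j$ interlaced independent Markov chains, with mean $\theta/(1-3\theta)\in[\theta,1/7]$. We have $\E[X_j\mid X_0=-1]=-2\theta$. For $i\in J\setminus\{j\}$, the variables $X_0$ and $X_i$ are independent, because $j$ does not divide $i$. Hence $(*)$ holds.

By the chain rule, the divergence of $X_1^n$ from fair signs is at most $16n\theta^2\le\frac14\log m$. Fano's inequality gives
\begin{equation}\label{eq:visible}
\inf_\psi\sup_{\P\in\cP(v)}R^*(\psi;\P)\gtrsim\min\big\{v_{m-1},\sqrt{(\log m)/n}\,\big\}.
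\end{equation}

Let $m_*$ be the least integer $m\ge\log n$ with $v_m\le\sqrt{(\log m)/n}$. Then $r_n\le2\sqrt{(\log m_*)/n}$, and $m_*\le n$ for large $n$. If $m_*>\lceil\log n\rceil$, then \eqref{eq:visible} with $m=m_*$ proves the theorem. It remains to obtain a lower bound of order $\sqrt{(\log\log n)/n}$. In case (b), this follows from \eqref{eq:visible} with $m=\lfloor(\log n)/(4\kappa)\rfloor$. Case (a) requires another construction.

\paragraph{A lag hidden in the alphabet.}
Put
\[
\alpha=\frac{v_1}2,\qquad m=\Big\lfloor\frac{\log n}{4\log(1/\alpha)}\Big\rfloor,\qquad J=[2,m],\qquad\theta=\frac1{10}\sqrt{\frac{\log m}n}.
\]
Fix $j\in J$ and let $\zeta=2\theta\alpha^{-j}$. Since $\alpha^{-j}\le n^{1/4}$, we have $m(\theta+\zeta)\to0$ uniformly in $j$.

Let $(\xi_t)$ be independent Bernoulli variables with mean $\alpha$, and put $I_t=\xi_{t-j}\cdots\xi_{t-1}$. Let $(\chi_t)$ be an independent stationary Markov chain on $\{0,1\}$, which goes from $1$ to $0$ with probability $1$ and from $0$ to $1$ with probability $\alpha$. Set $W_t=0$ if $\chi_t=0$. If $\chi_t=1$, use fresh randomness to draw a sign $W_t$ with mean
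\[
\theta+\zeta I_tW_{t-j}.
\]
This defines a stationary process, because almost surely $I_{t-kj}=0$ for some $k\ge0$.

Let $H_t$ be the word $W_{t-i+1}\cdots W_t$, where $i\in[0,j]$ is the largest integer with $\xi_{t-i+1}=\dots=\xi_t=1$. It is empty if $\xi_t=0$. Observe that $I_tW_{t-j}$ is a function of $H_{t-1}$, and that $H_t$ is a function of $(H_{t-1},W_t,\xi_t)$.

Let $\mathcal H$ be the set of words of length at most $m$ over $\{-1,0,1\}$. Fix $\A'\subset\A\setminus\{\pm1\}$ with $4n^2|\mathcal H|$ elements, and take a partition $(\A_h)_{h\in\mathcal H}$ of $\A'$ into classes of size $4n^2$. Put $X_t=W_t$ if $\chi_t=1$, and draw $X_t$ uniformly from $\A_{H_t}$ if $\chi_t=0$.

\emph{The law of $X$ belongs to $\cP(v)$.} If $X_{t-1}\in\A'$, this symbol reveals $\chi_{t-1}$ and $H_{t-1}$. If $X_{t-1}$ is a sign, then $X_{t-2}$ reveals $H_{t-2}$, and the coins $\xi_{t-1},\xi_t$ are independent of the observed past. So $X$ is a Markov chain of order two. On pasts that cannot occur, we define the kernel by treating unused symbols as elements of $\A_\emptyset$, and by taking $H_{t-2}$ empty after two consecutive signs.

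Every transition law dominates $(1-\alpha)^2$ times the uniform law on $\A_\emptyset$. Therefore $\Var_1(p)\le\Var_0(p)\le2\alpha=v_1$, and $\Var_2(p)=0$.

\emph{Property $(*)$ holds.} For $i\ge2$ we have $\P(\chi_i=1\mid\chi_0=1)\ge\alpha(1-\alpha)$. Hence $\gamma_i:=\P(\chi_i=1,W_0=-1)\ge c$. Moreover,
\[
\E[W_i;\,W_0=-1]=\theta\gamma_i+\zeta\,\E[\chi_iI_iW_{i-j};\,W_0=-1].
\]
If $i=j$, then $I_j$ is independent of $(\chi_j,W_0)$, and the right side equals $\theta\gamma_j-\zeta\alpha^j\gamma_j=-\theta\gamma_j$.

If $i\ne j$, write $\1\{W_0=-1\}=(\chi_0-W_0)/2$. Given $\chi$ and $\xi$, both $W_{i-j}$ and $W_{i-j}W_0$ have mean at most $\theta+\zeta$ in absolute value, as one sees by integrating the latest sign first. The second term is thus at most $\zeta\alpha^j(\theta+\zeta)=2\theta(\theta+\zeta)$ in absolute value, which is negligible compared with $\theta\gamma_i$. Finally, each symbol other than $\pm1$ has probability at most $1/(4n^2)$. This proves $(*)$ for large $n$, whatever the partition.

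\emph{The lag cannot be found.} Choose the partition uniformly at random, and condition on $W$ and $\xi$. With probability at least $3/4$, the elements of $\A'$ in the sample are all distinct. By symmetry, they then form a uniformly distributed sequence of distinct elements of $\A'$. So, up to an error $1/4$ in total variation, $X_1^n$ can be simulated from $W_1^n$ without knowing $j$. It suffices to show that $W_1^n$ identifies $j$ with probability at most $1/2$.

Given $\chi$, $(\xi_s)_{s<t-j}$ and $(W_s)_{s<t-j}$, the coins $\xi_{t-j},\dots,\xi_{t-1}$ are still independent with mean $\alpha$. Changing them alters the likelihood of $W_{t-j},\dots,W_{t-1}$ by a factor at most
\[
\Big(\frac{1+\theta+\zeta}{1-\theta-\zeta}\Big)^j\le2 .
\]
By Bayes' formula, $\P(I_t=1\mid\chi,(W_s)_{s<t})\le2\alpha^j$. Hence, given $W_1^{t-1}$ and $\chi_t=1$, the mean of $W_t$ is at most $\theta+2\zeta\alpha^j=5\theta$ in absolute value.

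Let $Q$ be the law of the chain $\chi$ multiplied by independent fair signs. The law of $\chi_t$ given $W_1^{t-1}$ is the same as under $Q$. So the divergence of $W_1^n$ from $Q$ is at most $25n\theta^2=\frac14\log m$, and Fano's inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:est}}

Non-constant cylinders are marked, so the first claim follows from \eqref{eq:all} and \eqref{eq:eta}.

For the second, compare the process identically equal to $o$ with an independent process such that $\P(X_0\ne o)=\delta>0$. Both belong to $\cP(v)$, and their samples agree with probability $(1-\delta)^n$. The probabilities that they give to $\{X_1=\dots=X_K=o\}$ differ by $1-(1-\delta)^K$. Under one of the two laws, the expected error on this cylinder is therefore at least $\frac12(1-\delta)^n(1-(1-\delta)^K)$. Let $K\to\infty$ and then $\delta\to0$.\qed

\appendix

\section{A coupling and bounds on cylinders}\label{app:coupling}

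We use a version of the coupling of \cite{BFG}. Let $U_1,U_2,\dots$ be independent and uniform on the unit interval. Define a random set $Z\ni0$ of non-negative integers as follows: $t\ge1$ belongs to $Z$ if $U_t\le v_{t-1-z}$, where $z$ is the last point of $Z$ before $t$. This is a terminating renewal process. A step has length $d$ with probability at most $v_{d-1}$, and each point is the last one with probability $\Gamma$. So $|Z|$ is geometric with mean $\tau$. We put $u_j=\P(j\in Z)$.

Take two pasts ending at time $0$, independent of the $U_t$. We continue them into processes $X,X'$ that agree at all positive times outside $Z$. At time $t$, the two histories have the same last $a=t-1-z$ symbols. The two transition laws can thus be written
\[
(1-v_a)\mu_0+v_a\mu\qquad\text{and}\qquad(1-v_a)\mu_0+v_a\mu',
\]
where $\mu_0$ is their normalized minimum. If $t\notin Z$, draw a common symbol from $\mu_0$. If $t\in Z$, draw the two symbols independently from $\mu$ and $\mu'$. These draws use fresh uniform variables.

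Let $\cG_t$ be generated by the two pasts and all the uniform variables up to time $t$. Relative to this filtration, each process evolves according to $p$. Inequality \eqref{eq:mix} follows, since its left side is at most $\P(Z\cap S\ne\emptyset)$.

We shall need to condition on $Z$. Let $0\le s<t$, and let $E$ depend only on $X_{s+1},\dots,X_t$. Then
\begin{equation}\label{eq:star}
\P(E\mid\cG_s,Z)\le\tau\,\P(E\mid\cG_s)\qquad\text{on }\{Z\cap(s,t]=\emptyset\}.
\end{equation}
Indeed, for a finite set $F$ disjoint from $(s,t]$, we can write $\{Z=F\}=E_1\cap E_2\cap E_3$. The three events are determined by the $U_i$ with $i\le s$, with $s<i\le t$ and with $i>t$, respectively, and $\P(E_2)\ge\Gamma$. The event $E_3$ is independent of $\cG_t$, and $E_2$ is independent of $\cG_s$. So on $\{Z=F\}$ the left side of \eqref{eq:star} equals $\P(E\cap E_2\mid\cG_s)/\P(E_2)$.

\begin{lem}\label{lem:cyl}
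Let $C$ be a cylinder on a set $S$ with $K$ elements, and let $x$ be any past.
\begin{itemize}
\item[(i)] $\P(C)\le(1+\rho K/(2\tau))^{-1}$.
\item[(ii)] If $S\subset[1,\infty)$, then $\P^x(C)\lesssim\e^{-c\rho K}$.
\item[(iii)] If $S\subset[1,d)$, then $\P^x(C,X_d\ne o)\lesssim(\rho+u_d)\,\e^{-c\rho K}$. If $S\subset(-\infty,d)$, then $\P(C,X_d\neq o)\lesssim\rho\,\e^{-c\rho K}$.
\item[(iv)] If $C$ is marked, then $\P(C)\lesssim\rho\,\e^{-c\rho K}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $V_s$ indicate that $X_s$ differs from the symbol prescribed at $s$, and let $V=\sum_{s\in S}V_s$. Under $\P$ or $\P^x$, the covariance of $V_s$ and $V_t$, for $s<t$, is at most $u_{t-s}\E V_s$ by \eqref{eq:mix}. Thus $\var V\le2\tau\E V$. By Cantelli's inequality, the event $C=\{V=0\}$ has probability at most $2\tau/(2\tau+\E V)$. Under $\P$ we have $\E V\ge\rho K$, which proves (i).

Under $\P^x$ we have $\E V\ge\rho K-\tau$. Hence $\P^x(C)\le1/2$ if $K=M:=\lceil3\tau/\rho\rceil$. For general $K$, split $S$ into consecutive groups of $M$ sites and condition successively. This gives $\P^x(C)\le2^{-\lfloor K/M\rfloor}$, which proves (ii).

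If $K<M$, the first bound in (iii) follows from $\P^x(X_d\ne o)\le\rho+u_d$. Otherwise $d>M$, and there is $h\in[1,M]$ with $u_h\le\tau/M\le\rho$. Discard the sites of $S$ after $d-h$ and condition at time $d-h$. We obtain the bound $2\rho\,2^{-\lfloor(K-M)/M\rfloor}$. The second bound in (iii) follows by conditioning at a time that tends to $-\infty$.

For (iv), apply (iii) up to a marked site and (ii) after it.
\end{proof}

\section{Variance and decoupling estimates}

\begin{lem}\label{lem:var}
Let $S$ have $K\ge1$ elements, and let $N\ge1$. For $C=\{X_S=\sigma\}$ put $T_C=\sum_{t=0}^{N-1}\1\{X_{S+t}=\sigma\}$. With $\nu$ as in \eqref{eq:nu},
\[
\var T_C\lesssim\frac{N\,\nu(C)^2}K,\qquad\sum_{C\text{ on }S}\var T_C\lesssim NK^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:mix}, $\E[T_C\mid\F_i]\to\E T_C$ as $i\to-\infty$. Hence $\var T_C=\sum_{i\in\Z}\E\delta_i^2$, where $\delta_i=\E[T_C\mid\F_i]-\E[T_C\mid\F_{i-1}]$.

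Let $X$ and $X'$ share a stationary past up to time $-1$. Draw $X_0$ and $X_0'$ conditionally independently, and continue with the coupling of Appendix \ref{app:coupling}. By Jensen's inequality and symmetry,
\begin{align*}
\E\delta_0^2&=\tfrac12\,\E\big[\E[T_C(X)-T_C(X')\mid\cG_0]^2\big]\\
&\le\E\big[(T_C(X)-T_C(X'))_+^2;\,X_0\ne X_0'\big].
\end{align*}
An occurrence of $\sigma$ that is present in $X$ and absent from $X'$ must meet $Z$. So, with
\[
E_t=\{X_0\ne X_0',\ X_{S+t}=\sigma,\ t\in Z-S\},
\]
we get $\E\delta_0^2\le\sum_{0\le t,t'<N}\P(E_t\cap E_{t'})$. By stationarity, the same bound holds for $\delta_i$ with $-i\le t,t'<N-i$. Each pair $(t,t')$ appears for at most $N$ values of $i$, and therefore
\begin{equation}\label{eq:pairs}
\var T_C\le N\sum_{t,t'\in\Z}\P(E_t\cap E_{t'}).
\end{equation}
Put $k=|Z|$, so that $|Z-S|\le kK$. For fixed $t$, the events $E_t$ attached to different patterns are disjoint. Summing \eqref{eq:pairs} over patterns gives at most $NK^2\E k^2$, which proves the second claim.

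For the first claim, condition on $Z$. Fix $t$ and a set $Y\subset\Z$ with at most two elements. For $y\in Z\cup Y$, let $d(y)$ be the distance from $y$ to the preceding point of $Z\cup Y$. If there is no such point, put $d(y)=\infty$ and $u_\infty=0$. We show that
\begin{multline}\label{eq:key}
\P\big(X_0\ne X_0',\ X_{S+t}=\sigma,\ X_y\ne o\text{ for all }y\in Y\ \big|\ Z\big)\\
\lesssim\e^{-c\rho K/(k+3)}\prod_{y\in\{0\}\cup(Y\setminus Z)}(\rho+u_{d(y)}).
\end{multline}
The points of $Z\cup Y$ cut $\Z$ into at most $k+3$ open intervals. One of them contains at least $K/(k+3)-1$ sites of $S+t$. We keep only the pattern on that interval, the constraint $X_0\ne X_0'$, and the constraints $X_y\ne o$ for $y\in Y\setminus Z$.

Now go through the intervals from left to right, conditioning at each left endpoint. When the right endpoint carries a constraint, apply Lemma \ref{lem:cyl}(iii). If the selected interval has no constrained right endpoint, apply Lemma \ref{lem:cyl}(ii) to it. Up to time $0$ this is legitimate because $Z$ is independent of $\cG_0$ and
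\[
\P(X_0\ne X_0'\mid\F_{-1})\le2\,\P(X_0\ne o\mid\F_{-1}).
\]
After time $0$, at most three intervals carry constraints, and \eqref{eq:star} removes the conditioning on $Z$ at the cost of a factor $\tau$ for each. This proves \eqref{eq:key}. Note that its exponential factor is $\lesssim k^3(1+\rho K)^{-3}$.

If $C$ is not marked, take $Y=\emptyset$. The sum in \eqref{eq:pairs} is then
\[
\lesssim\frac{\rho K^2\,\E k^5}{(1+\rho K)^3}\lesssim\frac K{(1+\rho K)^2}=\frac{\nu(C)^2}K .
\]

If $C$ is marked at $s_*$, take $Y=\{y,y'\}$ with $y=t+s_*$ and $y'=t'+s_*$. Set
\[
\Theta(y,F)=\rho+\sum_{f\in F}u_{|y-f|},
\]
which is at least $1$ when $y\in F$. In the product in \eqref{eq:key}, the leftmost point contributes $\rho$. Every other factor comes from two consecutive points of $Z\cup Y$. Assign it to the one that is farther from $0$. This point belongs to $Y\setminus Z$, and no point is used twice. So, when $|y|\le|y'|$, the product is at most
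\[
\rho\;\Theta(y,Z)\;\Theta(y',Z\cup\{y\}).
\]
Both $y$ and $y'$ range over a set of at most $kK$ integers, on which $\Theta(\cdot,F)$ has sum at most $\rho kK+2\tau|F|$. Summing first over $y'$ and then over $y$, and treating $|y'|\le|y|$ symmetrically, we find that the products have sum $\lesssim\rho k^2(1+\rho K)^2$. The sum in \eqref{eq:pairs} is therefore $\lesssim\rho(1+\rho K)^{-1}\E k^5\lesssim1/K$.
\end{proof}

\begin{lem}\label{lem:osc}
Let $w_j=\sum_{i=0}^ju_iu_{j-i}$. Then, for every $m\ge1$,
\begin{equation}\label{eq:w}
\sum_{j\ge0}w_j=\tau^2,\qquad\sup_{j>m^3}w_j\lesssim v_m+\e^{-cm^2}.
\end{equation}
If $C$ is a cylinder on a set $S\subset[1,\infty)$ with $K$ elements, then
\[
\sup_x|\P^x(C)-\P(C)|\lesssim
\begin{cases}
(1+\rho K)^{-1}\sum_{s\in S}w_s&\text{always},\\[2pt]
w_y+\rho\,(1+\rho K)^{-1}\sum_{s\in S}w_s&\text{if $C$ is marked at $y$}.
\end{cases}
\]
\end{lem}

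\begin{proof}
The identity in \eqref{eq:w} is immediate. To reach $j$, the process $Z$ makes at least $j/m$ steps, or else makes a step longer than $m$. A step of any given length above $m$ has probability at most $v_m$. Summing over the distances travelled before and after that step,
\[
u_j\le\P(|Z|>j/m)+\tau^2v_m .
\]
Since $w_j\le2\tau\sup_{i\ge j/2}u_i$ and $|Z|$ is geometric, \eqref{eq:w} follows.

Next, couple the processes started from two pasts $x$ and $x'$. Then
\[
\P^x(C)-\P^{x'}(C)\le\P(X\in C,\ Z\cap S\ne\emptyset).
\]
Put $k=|Z|$. The argument for \eqref{eq:key}, restricted to positive times, gives $\P(X\in C\mid Z)\lesssim\e^{-c\rho K/(k+3)}\lesssim k/(1+\rho K)$. If $C$ is marked at $y$, it gives
\[
\P(X\in C\mid Z)\lesssim\e^{-c\rho K/(k+3)}\Big(\rho+\sum_{z\in Z,\,z\le y}u_{y-z}\Big)\lesssim\frac{\rho k}{1+\rho K}+\sum_{z\in Z,\,z\le y}u_{y-z}.
\]
The last sum has mean $w_y$. By the renewal property,
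\[
\E[k;\,Z\cap S\ne\emptyset]\le\sum_{s\in S}\E[k;\,s\in Z]=\sum_{s\in S}\big(w_s+(\tau-1)u_s\big)\le\tau\sum_{s\in S}w_s .
\]
This proves both bounds for $\P^x(C)-\P^{x'}(C)$. We conclude by exchanging $x$ and $x'$ and averaging over $x'$.
\end{proof}

\end{document}
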